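\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newenvironment{algo}[1]
{\par\medskip\hrule\smallskip\noindent #1\par\smallskip\hrule\smallskip\noindent\ignorespaces}
{\par\smallskip\hrule\medskip}

\title{Rate Sampling with High-Dimensional Modes:\\ Nearly Tight Minimax Bounds for Quasi-Concave Success Probabilities}
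\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter that adapts by sampling selects a mode and a rate in each slot, and learns only whether its packet was received. We study the throughput it must lose when the mode is a vector of $d$ real parameters, such as a MIMO covariance matrix. We assume that the success probability has closed convex superlevel sets in the (mode, rate) pair, and that it equals one at rate zero on a known ball of modes of relative radius $\rho$. No smoothness, gap or parametric form is required, and the throughput may have many local maxima. We give a polynomial-time algorithm with regret $\tO(d\,T^{2/3})$ over $T$ slots. If the success probabilities drift by at most a known amount $\sigma$ per slot, its loss per slot is $\tO((d^3\sigma)^{1/4})$. Its main subroutine approximates the highest rate meeting a reliability target, with tolerance $\epsilon$ on the reliability, in $\tO(d^3/\epsilon^2)$ slots. These bounds depend on $\rho$ only through logarithms. For $\rho\le d^{-1/2}$ and $d$ above an absolute constant, we prove that all three are optimal up to logarithmic factors whenever they are non-trivial, including their dependence on $d$. By comparison, under the usual assumptions of monotone success probabilities and graphically unimodal throughput, the worst-case loss on a grid of modes grows exponentially with $d$.
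\end{abstract}

\section{Introduction}

A wireless transmitter can adapt to its channel by measuring it, or by trying decisions and counting acknowledgements. The second approach, known as sampling, needs no channel model and no extra feedback. The doubt about it concerns scale. Each new antenna or power setting multiplies the number of transmission modes, and it is not clear that one bit per packet is enough to search among them.

Combes, Proutiere, Yun, Ok and Yi \cite{ors} posed this question as a structured bandit problem. They assumed that the success probability decreases with the rate, and that the throughput is unimodal on a graph of (mode, rate) pairs. For a fixed channel, their algorithm has regret $O(\log T)$, with a leading constant that involves only the neighbours of the best pair. They concluded that sampling can cope with large decision spaces.

Their guarantee describes the regime in which the best pair has essentially been located. When the mode is a precoder or a power allocation with $d$ real parameters, even a coarse grid has exponentially many points, and locating the best one is the main difficulty. A drifting channel forces the transmitter to do this again and again. To decide whether sampling scales, one therefore needs bounds that hold at a finite horizon and uniformly over channels. The assumptions of \cite{ors} do not give useful bounds of this kind: with $M$ modes, the worst-case regret remains linear until $T$ is of order $M$ (Theorem~\ref{th:graph}).

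We show that the picture changes if unimodality is required of the \emph{success probability} instead of the throughput. We assume that the decisions meeting any given reliability form a closed convex set. We also assume that a known ball of fallback modes, of relative radius $\rho$, never fails at rate zero. Both properties hold, for example, for an unknown MIMO channel subject to scalar fading with an arbitrary unknown law. They allow the success probability to have jumps and plateaus. For this class we obtain the following rates, up to logarithmic factors.

\begin{center}
\begin{tabular}{lccc}
\hline
Criterion & Minimax rate & Lower bound & Upper bound\\
\hline
Slots to meet a reliability target within $\epsilon$ & $d^3/\epsilon^2$ & Theorem \ref{th:lower} & Theorem \ref{th:climb}\\
Regret over $T$ slots & $\min\{T,\,dT^{2/3}\}$ & Theorem \ref{th:lower} & Theorem \ref{th:regret}\\
Loss per slot under known drift $\sigma$ & $\min\{1,(d^3\sigma)^{1/4}\}$ & Theorem \ref{th:nslower} & Theorem \ref{th:nsupper}\\
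\hline
\end{tabular}
\end{center}

The upper bounds hold for every $\rho$ and depend on it through $\log(1/\rho)$. The lower bounds require $\rho\le d^{-1/2}$, which covers the value arising for covariance matrices, and the first one is proved for $d$ above an absolute constant. The exponents of $T$ and $\sigma$ are those of a system with a single mode. A $d$-dimensional continuum of modes thus costs no more than $d^3$ unrelated modes, up to logarithms.

The results are not specific to radio links. If the rate is read as a price and the mode as a product design, the second row extends the $T^{2/3}$ rate of posted pricing \cite{kl} to $d$ design variables. The first row extends noisy binary search \cite{kk} to higher dimensions. It gives the complexity of optimising under an unknown quasi-concave chance constraint from pass/fail trials.

\medskip
\noindent{\bf Contributions and paper organisation.}
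\begin{enumerate}
\item Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the model.
\item Section~\ref{sec:lower} gives the lower bounds for stationary channels. They rest on an inequality for the Fisher information of the posterior, normalised by the directions that the algorithm has explored.
\item Section~\ref{sec:algo} presents the algorithm QRS (Quasi-concave Rate Sampling), which matches these bounds. Its search step uses only that a reliability test is passed more often as one moves towards a reliable decision.
\item Section~\ref{sec:ns} gives matching bounds for drifting channels. The proofs are in the appendix.
\end{enumerate}

\section{Related work}\label{sec:related}

\subsection{Rate adaptation}

Unimodal bandits were studied in \cite{ym,cp}, and structured bandit algorithms were applied to rate selection in \cite{ors,ges}. The asymptotically optimal guarantees in this line concern a fixed, finite set of decisions. For drifting channels, \cite{ors} obtains a loss of order $\sigma^{1/4}\log(1/\sigma)$, under a separation assumption whose constant depends on the number of pairs. Other works estimate a scalar signal-to-noise ratio from acknowledgements through a link model \cite{ks,maggi}. Bilenne, Mertikopoulos and Belmega \cite{bmb} optimise MIMO covariance matrices from zeroth-order feedback, but their transmitter observes the value of the objective. Ours observes one bit, whose law depends on the channel in an unknown way.

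\subsection{Bandit problems and noisy optimisation}

\noindent{\bf One-dimensional and discretised problems.} With one mode, our model is the pricing problem of Kleinberg and Leighton \cite{kl}, and finding a rate with a given reliability is the noisy binary search of Karp and Kleinberg \cite{kk}. With $d$ further variables, uniform discretisation as in Lipschitz bandits \cite{ksu} gives the regret exponent $(d+2)/(d+3)$. Castiglioni, Lunghi and Marchesi \cite{clm} improve on discretisation in two dimensions under a different structure, in which the success probability is a distribution function. For drifting rewards we use periodic restarts, as in \cite{bgz}. The optimal loss for two unstructured arms is of order $\sigma^{1/3}$, up to logarithms \cite{kg}.

\medskip
\noindent{\bf Membership oracles.} Convex optimisation needs $\tO(d^2)$ membership queries if the answers are correct outside a thin layer around the boundary \cite{lsv}. Noisy evaluations of a convex function provide such an oracle for its epigraph \cite{lnr}. In our problem, the set on which the success probability is within $\epsilon$ of its target can be thick, so repeated trials do not simulate such an oracle.

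\medskip
\noindent{\bf Convex bandits.} For convex losses, regret $\tO(d^{3/2}\sqrt T)$ is achievable \cite{lg,fhlm,bjlr}. This corresponds to $\tO(d^3/\epsilon^2)$ samples, and a recent preprint reports a subcubic bound \cite{cubic}. Rajaraman and Han \cite{rh} prove the lower bounds $\Omega(d^{5/2}/\epsilon^2)$ for small $\epsilon$ and $\Omega(d^{4/3}\sqrt T)$ for large $T$. The upper bounds do not apply here, since neither the success probability nor the throughput is concave.

\medskip
\noindent{\bf Ideas that we borrow.} Two ideas in our lower bound appear in \cite{rh}. One is to mask a hidden vector by a tube around a hidden subspace. The other is to bound the posterior probability of the tube by a Fisher information, for which they use a Sobolev inequality and we use Hardy's. They control the information about the tube by a uniform bound on gradients. Our instances give no signal outside the tube, and we reach $d^3$ with a potential that exploits this. Its normalisation is the log-determinant device of linear bandits \cite{aps}.

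Our search is an exponential weights method with Gaussian iterates \cite{hek}, like the methods of \cite{lg,fhlm}, which build on \cite{bel}. Differentiating a blurred logarithm along contractions towards the optimum is the technique of Lee and Valiant \cite{lv} for star-convex functions. Our change of coordinates is a radial transformation in the sense of Renegar \cite{ren}. What we add is a quadratic score whose analysis needs only monotonicity along segments, and a schedule of warm starts that turns the search into an algorithm with optimal regret.

\section{Models and Objectives}\label{sec:model}

A mode is a point $x$ of the unit Euclidean ball $\BB\subset\RR^d$, and a rate is a number $r\in[0,1]$. A decision is a pair $a=(x,r)\in\cD=\BB\times[0,1]$, and $r(a)$ denotes its rate. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

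\subsection{Channel models}

Time is divided into slots of equal length, as in the alternative system of \cite{ors}. In slot $t$ the transmitter selects $a_t=(x_t,r_t)$ and observes $X_t\in\{0,1\}$. Given the past, $X_t$ is a Bernoulli variable with mean $\theta_t(a_t)$, and the reward is $r_tX_t$. The functions $\theta_t:\cD\to[0,1]$ are unknown and fixed in advance. The throughput of a decision is $\mu_t(a)=r(a)\theta_t(a)$. Algorithms may be randomised.

The environment is \emph{stationary} if $\theta_t=\theta$ for all $t$. It is \emph{$\sigma$-drifting}, for $\sigma\in(0,1]$, if $|\theta_{t+1}(a)-\theta_t(a)|\le\sigma$ for all $t$ and $a$.

\subsection{Structural properties}

The transmitter knows a radius $\rho\in(0,1]$, and each $\theta_t$ satisfies the following two assumptions.

\begin{assumption}[Unimodality]\label{as:qc}
For every $q$, the set $\{a\in\cD:\theta(a)\ge q\}$ is closed and convex.
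\end{assumption}

\begin{assumption}[Fallback modes]\label{as:fb}
$\theta(x,0)=1$ whenever $|x|\le\rho$.
\end{assumption}

Let $\cC$ be the class of such functions. Let $\cC^\downarrow\subset\cC$ consist of those that are also non-increasing in the rate, which is the correlation assumption of \cite{ors}. Our upper bounds hold over $\cC$ and our lower bounds over $\cC^\downarrow$. A closed convex set of admissible modes lying between $\rho\BB$ and $\BB$ is covered by setting $\theta=0$ outside it.

\medskip
{\it Example.} Consider $n\ge2$ transmit antennas and covariance matrices $I/n+x\succeq0$, where $x$ is Hermitian with trace zero. In the Frobenius norm, these modes lie in $\BB$ and contain $\rho\BB$, with $d=n^2-1$ and $\rho=1/n\le d^{-1/2}$. Let $H$ be a fixed channel matrix, $G\ge0$ a random gain, and $p<1$ a collision probability, all unknown. For an admissible mode, set $\theta(x,0)=1$ and, with a suitable unit of rate,
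\[
\theta(x,r)=(1-p)\,\PP\big[\log\det\big(I+G\,H(I/n+x)H^*\big)\ge r\big],\qquad r>0.
\]
For $0<q\le1-p$, let $g_q$ be the largest $g$ with $(1-p)\PP[G\ge g]\ge q$. Then $\theta(x,r)\ge q$ if and only if $r\le\log\det(I+g_qH(I/n+x)H^*)$. The right-hand side is concave in $x$, so $\theta\in\cC^\downarrow$ for every law of $G$. We do not claim Assumption~\ref{as:qc} for arbitrary matrix-valued fading.

\subsection{Objectives}

The regret of an algorithm $\pi$ is
\[
R^\pi(T)=\sum_{t=1}^T\Big(\max_{a\in\cD}\mu_t(a)-\EE[\mu_t(a_t)]\Big).
\]
The maximum exists because $\theta_t$ is upper semicontinuous. In a drifting environment we consider the \emph{loss per slot} $\limsup_{T\to\infty}R^\pi(T)/T$.

We also consider a criterion common in cellular systems, where the transmitter seeks the highest rate with a prescribed reliability $q\in[0,1]$. This rate is
\[
r^\star(q)=\max\{r(a):\theta(a)\ge q\}.
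\]

\section{Lower bounds on regret}\label{sec:lower}

\subsection{Quasi-concave success probabilities}

The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $\rho\le d^{-1/2}$.
\begin{enumerate}
\item[(i)] Let $0<\epsilon\le1/16$ and $q=1/2+2\epsilon$. Suppose that an algorithm uses at most $n$ slots and, for every $\theta\in\cC^\downarrow$, returns with probability at least $1/2$ a decision $a$ with $\theta(a)\ge q-\epsilon$ and $r(a)\ge r^\star(q)-1/8$. Then $n\ge cd^3/\epsilon^2$.
\item[(ii)] For every $T\le e^{d/64}$ and every algorithm $\pi$, some $\theta\in\cC^\downarrow$ gives $R^\pi(T)\ge c\min\{T,\,dT^{2/3}\}$.
\end{enumerate}
\end{theorem}

In the hard instances, the success probability at positive rates is $1/2$, except in a thin tube around a hidden subspace of dimension about $d/2$. There it is larger by up to $\alpha$. This advantage extends to high rates only in one hidden direction of the subspace. Informally, following the tube in one new direction takes $d^2/\alpha^2$ slots, and order $d$ directions must be followed to find the right one. All of this exploration takes place at low rates, at a constant cost per slot. The transmitter therefore loses either $d^3/\alpha^2$ by exploring or $\alpha T$ by not exploring.

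\subsection{The value of the structure}

For comparison, consider the setting of \cite{ors}, with $M$ modes, a finite set of rates, and a connected graph $\Gamma$ on the (mode, rate) pairs. Let $\mathcal U_\Gamma$ be the class of $\theta$ that are non-increasing in the rate, and such that every pair is joined to an optimal pair by a path of non-decreasing throughput. This is the closed form of graphical unimodality; \cite{ors} likewise uses a closed class for drifting channels.

\begin{theorem}\label{th:graph}
For all $M,T\ge1$ there is a finite set of rates such that, for every connected graph $\Gamma$ and every algorithm $\pi$, some $\theta\in\mathcal U_\Gamma$ gives
\[
R^\pi(T)\ge c\min\{T,\,M^{1/3}T^{2/3}\}.
\]
The bound for $M=1$ also holds over $\cC^\downarrow$, for all $d$ and $\rho$.
\end{theorem}

The proof, in Appendix~\ref{app:graph}, is a direct adaptation of \cite{acfs,kl}. On a grid with two values per coordinate we have $M=2^d$, so graphical unimodality leaves an exponential dependence on $d$. The next section shows that Assumptions~\ref{as:qc} and~\ref{as:fb} remove it.

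\section{A nearly optimal sampling algorithm}\label{sec:algo}

\subsection{Meeting a reliability target}

Fix a rate resolution $\zeta\in(0,1/8]$ and an error probability $\delta\in(0,1/2]$. For a large absolute constant $C_0$, set
\[
L=C_0\log\frac{d}{\rho\zeta\delta},\qquad h=\frac1{L\sqrt d},\qquad \eta=\frac1{d^2L^5},\qquad N=\lceil d^3L^7\rceil.
\]
All exploratory transmissions are made by the following sequential test.

\begin{algo}{{\bf Algorithm 1} \textsc{Test}$(a,q,\epsilon)$}
If $a\notin\cD$, reject without transmitting. Otherwise use $a$ for up to $m=\lceil2L/\epsilon^2\rceil$ slots, and let $S_k$ be the number of successes in the first $k$. Reject as soon as $S_k<k(q-2\epsilon)-L/\epsilon$. Accept if this does not happen for any $k\le m$.
\end{algo}

Suppose that we hold a decision $a_0$ of reliability about $q$, and want one of similar reliability at a rate $r\ge r(a_0)$. We parametrise the segments from $o=(1-\zeta)a_0$ to the decisions of rate $r$ by
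\begin{equation}\label{eq:coord}
a(y,u)=\frac{(y,r)+e^{-u}o}{1+e^{-u}},\qquad y\in\RR^d,\ u\in\RR.
\end{equation}
The search maintains a Gaussian density $p$ over modes. It uses the weight $\phi(u)=\min\{1,(L-|u|)^+\}$ and the score
\begin{equation}\label{eq:Q}
Q_\xi(w)=\ip\xi w^2-|w|^2+d-|\xi|^2+\big(h^{-1}+h(1+d-|\xi|^2)\big)\ip\xi w .
\end{equation}

\begin{algo}{{\bf Algorithm 2} \textsc{Search}$(a_0,r,q,\epsilon)$}
Start with $p=\mathcal N(0,I)$. Perform $N$ iterations of the following steps, then report failure.
\begin{enumerate}
\item If $\int p(z)e^{-|z|^2/2}dz\le1/e$, multiply $p(z)$ by $e^{-|z|^2/2}$, normalise, and end the iteration.
\item Write $p=\mathcal N(\bar z,SS^\top)$. Draw $\xi\sim\mathcal N(0,I)$ and, independently, $u$ uniform on $[-L,L]$. If $|\xi|^2>dL$, end the iteration.
\item Run \textsc{Test}$(a(\bar z+hS\xi,u),q,\epsilon)$. If it rejects, end the iteration. If it accepts and $u>L-1$, stop and return the tested decision.
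\item Multiply $p(z)$ by $\exp\big(\eta\,\phi(u)\,Q_\xi(S^{-1}(z-\bar z))\big)$ and normalise.
\end{enumerate}
\end{algo}

Both updates keep $p$ Gaussian, so an iteration takes $O(d^3)$ arithmetic operations besides the test.

To see why the search works, call $z$ a \emph{target} if $\theta(z,r)\ge q$. In the coordinates \eqref{eq:coord}, moving towards $(z,r)$ contracts $y$ towards $z$ and increases $u$. Up to a negligible error, this cannot lower the probability of acceptance. That probability is close to one for $u$ near $-L$, because of the fallback modes. It is close to zero for $u$ near $L$, unless the search is about to succeed. Its average over $u$ must therefore grow along the contraction. The score $Q_\xi$ estimates this growth, and it has mean zero under $p$. Hence $\log p$ increases at every target by order $\eta/L$ per iteration. As the targets contain a ball, this cannot continue for $N$ iterations.

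\begin{algo}{{\bf Algorithm 3} \textsc{Climb}$(a_0,q,\epsilon)$}
Set $r_-=r(a_0)$, $r_+=1$ and $a=a_0$. Repeat the following $\lceil\log_2(1/\zeta)\rceil$ times, then return $a$.

\noindent Run \textsc{Search}$(a_0,r,q,\epsilon)$ with $r=(r_-+r_+)/2$. If it returns a decision, store it in $a$ and set $r_-=r$. Otherwise set $r_+=r$.
\end{algo}

\begin{theorem}\label{th:climb}
Let $\theta\in\cC$, $q\in[0,1]$ and $\epsilon\in(0,1]$. Then \textsc{Climb}$((0,0),q,\epsilon)$ uses at most $6d^3L^9/\epsilon^2$ slots. With probability at least $1-\delta$, it returns a decision $a$ with
\[
\theta(a)\ge q-4\epsilon\qquad\text{and}\qquad r(a)\ge r^\star(q)-3\zeta.
\]
\end{theorem}

The proof is in Appendix~\ref{app:climb}. The number of slots matches Theorem~\ref{th:lower}(i) up to logarithmic factors, and depends on the rate resolution only through $\log(1/\zeta)$.

\subsection{The QRS algorithm}

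The optimal throughput is $\max_q q\,r^\star(q)$. Running \textsc{Climb} at $1/\epsilon$ values of $q$ and keeping the best output would give regret of order $T^{3/4}$. QRS improves on this in two ways. It discards poor values of $q$ at coarse accuracy. It also starts each call from the output obtained for a higher reliability. A call never transmits much below its starting rate, so the losses of the different calls telescope.

\begin{algo}{{\bf Algorithm 4} QRS with accuracy $\epsilon=2^{-J}$}
Set $\zeta=\epsilon/8$, $\delta=\epsilon^2/4$, $\epsilon_j=2^{-j}$ and $\cQ_0=\{0\}$. For $j=0,\dots,J$:
\begin{enumerate}
\item For each $q\in\cQ_j$, let $b_j(q)$ be a decision of highest rate among $(0,0)$ and, if $j\ge1$, the decisions $a_{j-1}(q')$ with $q'\in\cQ_{j-1}$ and $q'\ge q+7\epsilon_j$.
\item For each $q\in\cQ_j$, compute $a_j(q)=\textsc{Climb}(b_j(q),q,\epsilon_j)$ and $s_j(q)=q\,r(a_j(q))$.
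\item Say that $q$ survives if $s_j(q)\ge\max_{q'\in\cQ_j}s_j(q')-6\epsilon_j$. Let $\cQ_{j+1}$ consist of $q$ and $q+\epsilon_{j+1}$ for each survivor $q$.
\end{enumerate}
In all remaining slots, use $a_J(q)$ for a $q$ that maximises $s_J$.
\end{algo}

\begin{theorem}\label{th:regret}
For all $d$, $\rho$ and $T$ there is an explicit choice of $\epsilon$ such that, for every $\theta\in\cC$,
\[
R^{\rm QRS}(T)\le C\,d\,T^{2/3}\log^3(3dT/\rho).
\]
\end{theorem}

The proof is in Appendix~\ref{app:regret}. In the cases not covered by Theorem~\ref{th:lower}(ii), we have $d<d_0$ or $d<64\log T$, and the single-mode bound of Theorem~\ref{th:graph} applies. We obtain the minimax regret for all $d$ and $T$.

\begin{corollary}
For all $d,T\ge1$ and $\rho\le d^{-1/2}$, the minimax regret over $\cC$, and over $\cC^\downarrow$, lies between
\[
\frac{c\min\{T,\,dT^{2/3}\}}{\log(3T)}\qquad\text{and}\qquad C\min\{T,\,dT^{2/3}\}\log^3(3dT/\rho).
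\]
\end{corollary}

\section{Non-stationary environments}\label{sec:ns}

We now let the success probabilities drift. No separation between the throughputs of different decisions is assumed. Both theorems of this section are proved in Appendix~\ref{app:ns}.

\subsection{Lower bounds}

\begin{theorem}\label{th:nslower}
\begin{enumerate}
\item[(i)] Let $d\ge d_0$, $\rho\le d^{-1/2}$ and $e^{-d/64}\le\sigma\le1$. Every algorithm has loss per slot at least $c\min\{1,(d^3\sigma)^{1/4}\}$ in some $\sigma$-drifting environment in $\cC^\downarrow$.
\item[(ii)] For all $M$ and $\sigma$ there is a finite set of rates such that, for every connected graph $\Gamma$, every algorithm has loss per slot at least $c\min\{1,(M\sigma)^{1/4}\}$ in some $\sigma$-drifting environment in $\mathcal U_\Gamma$. The bound for $M=1$ also holds over $\cC^\downarrow$, for all $d$ and $\rho$.
\end{enumerate}
\end{theorem}

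\subsection{QRS with restarts}

A generic perturbation of size $\epsilon$ could mislead a search in high dimension. A drift within $\cC$ does not, because each $\theta_t$ is itself monotone along the segments used by the search. QRS thus tolerates a total drift equal to its accuracy, with no factor depending on $d$.

\begin{theorem}\label{th:nsupper}
For all $d$, $\rho$ and $\sigma$ there is an explicit choice of $\epsilon$ such that QRS, restarted every $\lfloor\epsilon/\sigma\rfloor+1$ slots, satisfies
\[
\limsup_{T\to\infty}\frac{R(T)}T\le C\,(d^3\sigma)^{1/4}\log^{9/4}\frac{3d}{\rho\sigma}
\]
in every $\sigma$-drifting environment in $\cC$.
\end{theorem}

As in the stationary case, the two parts of Theorem~\ref{th:nslower} together cover all $d$ and $\sigma$.

\begin{corollary}
For $\rho\le d^{-1/2}$ and known $\sigma$, the minimax loss per slot over $\cC$, and over $\cC^\downarrow$, is $\min\{1,(d^3\sigma)^{1/4}\}$ up to constants and powers of $\log(3d/(\rho\sigma))$.
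\end{corollary}

In the worst case, and up to logarithms, sampling can therefore track the best decision exactly when the time $1/\sigma$ over which the channel changes is long compared with $d^3$ slots.

\section{Conclusion}

For quasi-concave success probabilities with a known ball of fallback modes, the cost of adapting from acknowledgements is polynomial in the dimension of the mode. When $\rho\le d^{-1/2}$, we determined this cost up to logarithmic factors for three criteria.

The results are minimax statements about a nonparametric class, and the hard instances are not of the log-determinant form of our example. Parametric channels, or values of $\rho$ close to one, may allow a better dependence on $d$. We have not optimised the logarithmic factors, which would matter in an implementation, and our tracking algorithm needs to know $\sigma$.

\appendix

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

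Notation introduced in an appendix is local to it unless recalled. Here $d_0$ is a sufficiently large absolute constant.

\subsection{The instances}

Let $k=\lfloor d/2\rfloor$. Let $W\in\RR^{k\times d}$ and $v\in\RR^d$ have independent standard Gaussian entries, and define
\[
g(x,r)=\Big[\min\Big\{1,\ 2-\frac{|Wx|}2,\ 3+\frac{6\ip vx}{\sqrt d}-6r\Big\}\Big]^+ .
\]
For $\alpha\in[0,1/8]$, let $\theta^\alpha=1$ on $F=\rho\BB\times\{0\}$, and $\theta^\alpha=1/2+\alpha g$ on the rest of $\cD$.

Let $v'$ be the projection of $v$ on $\ker W$, and let $\Omega$ be the event
\[
\|W\|\le2\sqrt d,\qquad |v|\le2\sqrt d,\qquad |v'|\ge\tfrac23\sqrt d .
\]
As $d\to\infty$, these three quantities divided by $\sqrt d$ converge in probability to $1+2^{-1/2}$, $1$ and $2^{-1/2}$. Hence $\PP[\Omega]\ge7/8$.

On $\Omega$ we have $g=1$ on $F$, because $\rho\le d^{-1/2}$. A non-empty superlevel set of $\theta^\alpha$ is then $\cD$, or $F$, or $\{g\ge s\}$ with $s\in(0,1]$. All of these are closed and convex. Since $g$ is non-increasing in $r$, we get $\theta^\alpha\in\cC^\downarrow$. Moreover $g(v'/|v'|,1)=1$. So the optimal throughput is $1/2+\alpha$, and $r^\star(1/2+\alpha)=1$.

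Call a mode $x$ \emph{aligned} if $\ip vx>\sqrt d/4$. By the definition of $g$,
\begin{equation}\label{eq:blind}
g(x,r)=0\quad\text{if $r>3/4$ and $x$ is not aligned.}
\end{equation}

\subsection{An information bound}

Consider the following experiment with $T$ slots. Let $\cF_t$ be generated by the learner's internal randomness and by $X_1,\dots,X_t$. In slot $t$, a decision $a_t$ and an amplitude $\alpha_t\in[0,\alpha]$ are chosen in an $\cF_{t-1}$-measurable way. The outcome $X_t$ is Bernoulli with mean $\vartheta_t=1/2+\alpha_tg(a_t)$. Transmissions in $F$ always succeed in the real system, so they can be simulated by ignoring $X_t$. We do not condition on $\Omega$ in this experiment.

\begin{lemma}\label{lem:info}
There is an absolute constant $c_1>0$ with the following property. Suppose that at most $n$ of the amplitudes are non-zero, almost surely, and that $n\alpha^2\le c_1d^3$. Then $I(v;\cF_T)\le d/1000$. Consequently, an $\cF_T$-measurable list of at most $e^{d/64}$ modes contains an aligned mode with probability at most $1/8$.
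\end{lemma}

We use two classical facts. Hardy's inequality \cite{hardy} states that, for $k\ge3$ and $f>0$ with $\sqrt f\in H^1(\RR^k)$,
\begin{equation}\label{eq:hardy}
\int|\nabla\log f|^2f\,dy\ \ge\ (k-2)^2\int|y|^{-2}f\,dy .
\end{equation}
Stam's inequality \cite{dct} states that a probability density $f$ on $\RR^d$ with finite variance and Fisher information $\mathcal J=\int|\nabla\log f|^2f$ has differential entropy at least $\frac d2\log(2\pi ed/\mathcal J)$. Since $\log t\le t-1$, this entropy is at least
\begin{equation}\label{eq:stam}
\tfrac d2\log(2\pi e)-\tfrac12(\mathcal J-d).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:info}]
\underline{The posterior scores.} Let $f_t$ be the density of $(W,v)$ given $\cF_t$. It is proportional to the Gaussian density times $t$ likelihood factors, each Lipschitz in $(W,v)$ and with values in $[3/8,5/8]$. This gives the regularity needed in \eqref{eq:hardy} and \eqref{eq:stam}. Let $A_t=\nabla_W\log f_t$ and $B_t=\nabla_v\log f_t$, evaluated at the true $(W,v)$. They exist almost surely, and $A_0=-W$, $B_0=-v$.

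Put $\chi_t=(X_t-\vartheta_t)/(\vartheta_t(1-\vartheta_t))$. Given $(\cF_{t-1},W,v)$, it has mean zero and variance at most $5$. Differentiating the $t$-th likelihood factor gives
\[
A_t-A_{t-1}=\alpha_t\chi_t\,\gamma_tx_t^\top,\qquad B_t-B_{t-1}=\alpha_t\chi_t\,\gamma_t'x_t .
\]
Here $\gamma_t\in\RR^k$ and $\gamma'_t\in\RR$ are functions of $(a_t,W,v)$, with $|\gamma_t|\le1/2$ and $|\gamma_t'|\le6/\sqrt d$. Both vanish unless $|Wx_t|<4$.

\medskip\noindent\underline{The normalisation.} Define
\[
\beta=\frac{180\alpha^2}d,\qquad \pi_t=\ind\{\alpha_t>0\}\,\PP\big[\,|Wx_t|<4\mid\cF_{t-1}\big],\qquad V_t=I+\beta\sum_{i\le t}\pi_ix_ix_i^\top .
\]
The matrix $V_t$ is $\cF_{t-1}$-measurable. Let $u_t=V_{t-1}^{-1}x_t$, $s_t=\ip{x_t}{u_t}$ and $\lambda_t=\beta\pi_ts_t$. The rank-one update formulas give
\[
V_t^{-1}=V_{t-1}^{-1}-\frac{\beta\pi_tu_tu_t^\top}{1+\lambda_t},\qquad x_t^\top V_t^{-1}x_t=\frac{s_t}{1+\lambda_t},\qquad \Lambda:=\EE\log\det V_T=\EE\sum_t\log(1+\lambda_t).
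\]

\medskip\noindent\underline{Bound on $\Lambda$.} We first show that
\begin{equation}\label{eq:score}
\EE\big[\,|A_{t-1}u_t|^2\mid\cF_{t-1}\big]\ \ge\ \frac{d^2}{144}\,\pi_ts_t^2 .
\end{equation}
We may assume $x_t\ne0$. Write $W=W'+yu_t^\top$ with $y=Wx_t/s_t$, so that $W'x_t=0$. This is a linear change of variables, in which $\nabla_y\log f_{t-1}=A_{t-1}u_t$. Apply \eqref{eq:hardy} in $y$ and integrate over $(W',v)$. The left-hand side of \eqref{eq:score} is then at least
\[
(k-2)^2s_t^2\,\EE\big[\,|Wx_t|^{-2}\mid\cF_{t-1}\big]\ge(k-2)^2s_t^2\pi_t/16 .
\]
Since $k-2\ge d/3$, this proves \eqref{eq:score}.

Now let $\mathcal E_t=\EE\tr(A_tV_t^{-1}A_t^\top)\ge0$, so that $\mathcal E_0=kd\le d^2/2$. When $A_t$ is expanded, the cross term has mean zero. Therefore
\[
\mathcal E_t-\mathcal E_{t-1}\le\EE\,\frac{2\alpha^2\pi_ts_t-\beta\pi_t|A_{t-1}u_t|^2}{1+\lambda_t}
\le\frac1\beta\,\EE\Big[\frac{2\alpha^2\lambda_t}{1+\lambda_t}-\frac{d^2}{144}\,\frac{\lambda_t^2}{1+\lambda_t}\Big].
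\]
Summing over $t$ and using $\lambda/(1+\lambda)\le\log(1+\lambda)$, we get
\[
\frac{d^2}{144}\,\EE\sum_t\frac{\lambda_t^2}{1+\lambda_t}\le\alpha^2(90d+2\Lambda).
\]
At most $n$ of the $\lambda_t$ are non-zero, and $\log^2(1+\lambda)\le\lambda^2/(1+\lambda)$. By the Cauchy--Schwarz inequality,
\[
\Lambda^2\le n\,\EE\sum_t\frac{\lambda_t^2}{1+\lambda_t}\le144\,c_1d\,(90d+2\Lambda).
\]
Hence $\Lambda\le d/1000$ if $c_1$ is small enough.

\medskip\noindent\underline{Bound on the information.} The same expansion for $B_t$, with $V_t^{-1}\preceq V_{t-1}^{-1}$, gives
\[
\EE[B_T^\top V_T^{-1}B_T]\le d+\EE\sum_t\frac{180\alpha^2}d\,\frac{\pi_ts_t}{1+\lambda_t}\le d+\Lambda .
\]
Apply \eqref{eq:stam} to the law of $V_T^{1/2}v$ given $(W,\cF_T)$. Its Fisher information is the conditional mean of $B_T^\top V_T^{-1}B_T$. Its entropy exceeds that of $v$ by $\frac12\log\det V_T$. On averaging, the entropy of $v$ given $(W,\cF_T)$ is at least $\frac d2\log(2\pi e)-\Lambda$. Thus $I(v;\cF_T)\le\Lambda\le d/1000$.

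Finally, let $E$ be the event that the list contains an aligned mode. If $v$ were independent of $\cF_T$, then $E$ would have probability at most $e^{d/64}e^{-d/32}=e^{-d/64}$. The data processing inequality gives $I(v;\cF_T)\ge\PP[E]\,d/64-\log2$, and so $\PP[E]\le1/8$.
\end{proof}

\subsection{From information to regret}

The next lemma allows a varying amplitude, which is needed in Appendix~\ref{app:ns}.

\begin{lemma}\label{lem:block}
Let $0<\alpha\le1/8$ and $T\le e^{d/64}$. Fix $\bar\alpha_1,\dots,\bar\alpha_T\in[0,\alpha]$ and let $\theta_t=\theta^{\bar\alpha_t}$. For every algorithm, the regret averaged over the law of $(W,v)$ conditioned on $\Omega$ is at least
\[
\frac34\min\Big\{\frac{c_1d^3}{8\alpha^2},\ \sum_t\bar\alpha_t\Big\}.
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor c_1d^3/\alpha^2\rfloor$, and call a slot \emph{slow} if $r_t\le3/4$. Alongside the real run, consider a censored run with $\alpha_t=\bar\alpha_t$ in its first $n$ slow slots and $\alpha_t=0$ in all other slots. Couple the runs through the same $(W,v)$, the same internal randomness, and the same uniform variables for generating outcomes.

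By Lemma~\ref{lem:info}, with probability at least $3/4$, the event $\Omega$ holds and the censored run selects no aligned mode. On this event, \eqref{eq:blind} shows by induction that the runs make the same decisions up to and including the $(n+1)$-th slow slot, or up to $T$ if there is no such slot.

In the real run, a slow slot loses at least $\frac14(\frac12+\bar\alpha_t)\ge\frac18\ge\bar\alpha_t$. Any other slot with a non-aligned mode loses at least $\bar\alpha_t$. So the total loss is at least $(n+1)/8$ if there are more than $n$ slow slots, and at least $\sum_t\bar\alpha_t$ otherwise. Losses are non-negative, and conditioning on $\Omega$ can only increase the probability of our event.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
For (i), take $\alpha=2\epsilon$. On $\Omega$ we have $r^\star(q)=1$. A correct output then has rate at least $7/8$ and $g>0$, so its mode is aligned by \eqref{eq:blind}. The output is thus aligned with probability at least $7/16$. Lemma~\ref{lem:info} forces $n\alpha^2>c_1d^3$.

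For (ii), apply Lemma~\ref{lem:block} with $\bar\alpha_t=\alpha=\frac18\min\{1,dT^{-1/3}\}$.
\end{proof}

\section{Proof of Theorem \ref{th:graph}}\label{app:graph}

For $K\ge2$, take the rates $r^{(k)}=(K+k)/(2K)$, $1\le k\le K$, and let $\alpha=1/(8K)$. In the reference environment, the success probability at rate $r^{(k)}$ is $1/(4r^{(k)})$ in every mode. Every pair then has throughput $1/4$, and consecutive success probabilities differ by at least $\alpha$.

In environment $i$, add $\bar\alpha_t\in[0,\alpha]$ to the success probability of pair $i$ in slot $t$. Monotonicity is preserved, and pair $i$ exceeds all others in throughput by at least $\bar\alpha_t/2$. This environment lies in $\mathcal U_\Gamma$ for every connected $\Gamma$.

Let $\PP_0$ and $\PP_i$ be the corresponding laws of the history, and let $N_i$ be the number of uses of pair $i$. All success probabilities lie in $[1/4,5/8]$, so $\mathrm{KL}(\PP_0\|\PP_i)\le6\alpha^2\EE_0N_i$. By the inequalities of Pinsker and Jensen, for $T\le MK^3$ and every $t\le T$,
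\[
\frac1{MK}\sum_i\PP_i[a_t=i]\le\frac1{MK}+\sqrt{\frac{3\alpha^2T}{MK}}\le\frac34 .
\]
Therefore
\begin{equation}\label{eq:needle}
\text{if $T\le MK^3$, the regret averaged over $i$ is at least }\tfrac18\textstyle\sum_t\bar\alpha_t .
\end{equation}
Taking $\bar\alpha_t=\alpha$ and $K=\lceil(T/M)^{1/3}\rceil+1$ proves the first claim.

For $M=1$, extend each instance to $\cD$. Put $\theta(x,0)=1$, and for $r>0$ use the success probability of the smallest $r^{(k)}\ge r$. The resulting function lies in $\cC^\downarrow$. Rounding a positive rate up to this $r^{(k)}$ leaves the feedback unchanged and does not lower the reward. Rate zero gives neither reward nor information. So \eqref{eq:needle} holds for the extended instances too. \qed

\section{Proof of Theorem \ref{th:climb}}\label{app:climb}

We prove a version that tolerates drift. Call a sequence $(\theta_t)$ in $\cC$ \emph{$\epsilon$-steady} if $|\theta_t(a)-\theta_s(a)|\le\epsilon$ for all $s$, $t$ and $a$. Throughout this appendix the environment is $\epsilon$-steady, with $\epsilon\in(0,1]$, and $q\in[0,1]$. We write
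\[
\theta=\inf_t\theta_t,\qquad K=\{a\in\cD:\theta(a)\ge q-\epsilon\}.
\]
Then $\theta\in\cC$, $\theta\le\theta_t\le\theta+\epsilon$, and $K$ is convex. The rate $r^\star(q)$ refers to this $\theta$. All statements hold from any starting slot, conditionally on the past.

\begin{proposition}\label{prop:climb}
\textsc{Climb}$(a_0,q,\epsilon)$ runs at most $2d^3L^8$ tests, all at rates at least $r(a_0)-\zeta$. If $a_0\in K$, then with probability at least $1-\delta$ its output $a$ satisfies $\theta(a)\ge q-4\epsilon$ and $r(a)\ge r^\star(q)-3\zeta$.
\end{proposition}

Theorem~\ref{th:climb} follows, since $(0,0)\in K$ and $m\le3L/\epsilon^2$. We use repeatedly that, for $C_0$ large, $L$ exceeds any given absolute constant, and $e^{L/8}$ exceeds any given polynomial in $L$, $d$, $1/\rho$, $1/\zeta$ and $1/\delta$.

\subsection{The test}

For a test starting in a given slot, define $\psi(a)=1$ if $a\in K$. For all other $a\in\RR^{d+1}$, let $\psi(a)$ be the probability that the test accepts $a$.

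\begin{lemma}\label{lem:test}
\begin{enumerate}
\item[(i)] A decision in $K$ is rejected with probability at most $e^{-L}$. A decision with $\theta(a)<q-4\epsilon$ is accepted with probability at most $e^{-L}$.
\item[(ii)] After every slot of a test, $S_k\ge k(q-2\epsilon)-L/\epsilon-1$.
\item[(iii)] If $\theta(a')\ge q$ and $b$ lies on the segment $[a,a']$, then $\psi(b)\ge\psi(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $D_k$ be the sum of $\theta_t(a)-X_t$ over the first $k$ slots, continuing the transmissions fictitiously after a rejection. By Hoeffding's lemma, $\exp(8\epsilon D_k-8\epsilon^2k)$ is a supermartingale. If $a\in K$, rejection requires $D_k>k\epsilon+L/\epsilon$ for some $k$, which has probability at most $e^{-8L}$. If $\theta(a)<q-4\epsilon$, then $\theta_t(a)<q-3\epsilon$ for all $t$. Acceptance then requires $-D_m\ge m\epsilon-L/\epsilon\ge m\epsilon/2$, which has probability at most $e^{-m\epsilon^2/2}\le e^{-L}$.

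(ii) The test had not rejected after slot $k-1$, and $q-2\epsilon\le1$.

(iii) We may assume that $a\in\cD$ and $b\notin K$. Since $K$ is convex and contains $a'$, we have $a\notin K$. So $\theta_t(a)<q\le\theta_t(a')$ for all $t$, and Assumption~\ref{as:qc} gives $\theta_t(b)\ge\theta_t(a)$. Acceptance is an increasing function of the independent outcomes, which proves the claim.
\end{proof}

\subsection{One iteration of the search}

Put $B=dL^{3/2}$, so that $\eta B^2=L^{-2}$.

\begin{lemma}\label{lem:Q}
\begin{enumerate}
\item[(i)] Let $|w|^2\le dL$. Then $\EE\,Q_\xi(w)^2\le CB^2$ for $\xi\sim\mathcal N(0,I)$. Moreover $\eta|Q_\xi(w)|\le1/2$ whenever $|\xi|^2\le dL$.
\item[(ii)] Step 4 of \textsc{Search} produces a non-degenerate Gaussian density, and its normalising constant is at most $\exp(13\eta^2B^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Q_\xi(w)=w^\top Aw-\tr A+\ip bw$, with $A=\xi\xi^\top-I$ and $b=(h^{-1}+h(1-\tr A))\xi$. For Gaussian $\xi$, the $L^4$ norms of $\ip\xi w$ and $\tr A$ are at most $C\sqrt{dL}$ and $C\sqrt d$. Since $\sqrt{dL}/h=B$, the moment bound follows.

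Now let $|\xi|^2\le dL$. Then $\|A\|\le dL$, $|\tr A|\le dL$, $\tr A^2\le2B^2$ and $|b|\le3B$. For $|w|^2\le dL$ this gives $|Q_\xi(w)|\le6d^2L^2$, which completes (i).

For (ii), let $\lambda=\eta\phi(u)$, so that $2\lambda\|A\|\le1/2$. Under $p$, the vector $w=S^{-1}(z-\bar z)$ is standard Gaussian. Its new precision matrix is $I-2\lambda A\succeq I/2$. The logarithm of the normalising constant is
\[
-\tfrac12\log\det(I-2\lambda A)-\lambda\tr A+\tfrac12\lambda^2b^\top(I-2\lambda A)^{-1}b\le2\lambda^2\tr A^2+\lambda^2|b|^2\le13\eta^2B^2 ,
\]
where we used $-\log(1-t)-t\le t^2$ for $|t|\le1/2$.
\end{proof}

Recall that $z\in\BB$ is a target if $\theta(z,r)\ge q$.

\begin{lemma}\label{lem:drift}
Let $a_0\in K$. Consider an iteration that starts with $p=\mathcal N(\bar z,SS^\top)$ and, unless it returns a decision, ends with the density $p'$. Let $z$ be a target such that $w=S^{-1}(z-\bar z)$ satisfies $|w|^2\le dL$. Then
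\[
\EE\Big[\ind\{\text{no return}\}\,\frac{p(z)}{p'(z)}\Big]\le e^{-\kappa},\qquad\text{where }\kappa=\frac\eta{4L}.
\]
\end{lemma}

\begin{proof}
If step 1 applies, then $p'(z)/p(z)\ge e^{1/2}$ because $|z|\le1$, and we are done. Otherwise
\[
\det(I+SS^\top)^{-1/2}\ge\int p(x)e^{-|x|^2/2}dx>1/e,
\]
so $\|S\|\le3$. Let $Y=\phi(u)$ if the test is run and accepts, and $Y=0$ otherwise. Let $s$ be the probability of returning in this iteration. Write $Q=Q_\xi(w)$, $y=\bar z+hS\xi$ and $\Psi(y,u)=\psi(a(y,u))$.

\medskip\noindent\underline{Integration by parts.} For $\tau\in\RR$, let $\Phi_\tau(y,u)=(z+e^{-\tau}(y-z),u+\tau)$. By \eqref{eq:coord},
\[
a(\Phi_\tau(y,u))=\frac{(1-e^{-\tau})\,(z,r)+e^{-\tau}(1+e^{-u})\,a(y,u)}{(1-e^{-\tau})+e^{-\tau}(1+e^{-u})}.
\]
For $\tau\ge0$ this point lies between $a(y,u)$ and $(z,r)$. Lemma~\ref{lem:test}(iii) gives $\Psi\circ\Phi_\tau\ge\Psi$.

Let $\gamma$ be the density of $y$, and let $\omega=1+h\ip\xi w$, viewed as an affine function of $y$. Put $f(y,u)=\gamma(y)\,\omega^+\phi(u)\ge0$. A change of variables gives, for $\tau\ge0$,
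\[
\int e^{d\tau}(f\circ\Phi_{-\tau})\,\Psi=\int f\,(\Psi\circ\Phi_\tau)\ge\int f\,\Psi .
\]
The function $f$ is locally Lipschitz and compactly supported in $u$. Both $f$ and its gradient have Gaussian decay in $y$. We may therefore differentiate at $\tau=0$ by dominated convergence, which yields
\[
\int\big(d\cdot f+\ip{\nabla_yf}{y-z}-\partial_uf\big)\Psi\ge0 .
\]
Where $\omega>0$, using $S^{-1}(y-z)=h\xi-w$, we have
\[
d\cdot f+\ip{\nabla_yf}{y-z}=\gamma\phi\,\Big[\omega\big(d-|\xi|^2+\ip\xi w/h\big)+h\ip\xi w-|w|^2\Big]=\gamma\phi\,Q .
\]
In terms of the random pair $(\xi,u)$, we have shown that
\begin{equation}\label{eq:ibp}
\EE\big[\Psi\,\phi(u)\,Q\,\ind\{\omega>0\}\big]\ \ge\ \EE\big[\Psi\,\phi'(u)\,\omega^+\big].
\end{equation}

\medskip\noindent\underline{The mean score.} Let $G$ be the event that $|\xi|^2\le dL$ and $h|\ip\xi w|<1$. Since $h^2|w|^2\le1/L$, Gaussian tail bounds give $\PP[G^c]\le3e^{-L/4}$. On $G$ we have $0<\omega<2$. On $G$ the test is also run, and by Lemma~\ref{lem:test}(i) it accepts with a probability within $e^{-L}$ of $\Psi$.

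Suppose that $G$ holds and $u\le1-L$. Then $e^u|y-z|\le3e^{1-L}(1+\sqrt{dL})\le\zeta\rho$. The point $a(y,u)$ is a convex combination of $(z,r)$ and
\[
o+(e^u(y-z),0)=(1-\zeta)a_0+\zeta\,\big(e^u(y-z)/\zeta,\,0\big).
\]
Both belong to $K$, the second by Assumption~\ref{as:fb}. Hence $\Psi(y,u)=1$.

The derivative $\phi'$ equals $1$ on $(-L,1-L)$, equals $-1$ on $(L-1,L)$, and vanishes in between. Therefore
\[
\EE\big[\Psi\phi'(u)\,\omega\,\ind_G\big]\ge\frac{\EE[\omega\ind_G]}{2L}-2(s+e^{-L}),\qquad
\Big|\EE\big[(Y-\Psi\phi(u))\,Q\,\ind_G\big]\Big|\le CBe^{-L}.
\]
We have $\EE\omega=1$, $\EE\omega^2\le2$ and $\EE Q^2\le CB^2$. By the Cauchy--Schwarz inequality, $G^c$ contributes at most $CBe^{-L/8}$ in absolute value to $\EE\omega$, to $\EE[YQ]$, and to each side of \eqref{eq:ibp}. Combining these bounds,
\begin{equation}\label{eq:mean}
\EE[YQ]\ge\frac1{2L}-2s-CBe^{-L/8}\ge\frac1{3L}-2s .
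\end{equation}

\medskip\noindent\underline{The update.} By Lemma~\ref{lem:Q}(i), $|\eta YQ|\le1/2$. For $|t|\le1/2$ we have $1/2\le e^{-t}\le1-t+t^2$. With Lemma~\ref{lem:Q}(ii) and \eqref{eq:mean}, the expectation in the statement is at most
\[
e^{13\eta^2B^2}\Big(\EE e^{-\eta YQ}-\frac s2\Big)\le e^{13\eta^2B^2}\Big(1-\frac\eta{3L}+2\eta s-\frac s2+C\eta^2B^2\Big).
\]
Since $2\eta\le1/2$ and $\eta^2B^2=\eta/L^2$, this is at most $e^{-\eta/(4L)}$.
\end{proof}

\subsection{Termination of the search}

\begin{lemma}\label{lem:search}
If $a_0\in K$ and $r(a_0)\le r\le r^\star(q)-\zeta$, then \textsc{Search}$(a_0,r,q,\epsilon)$ fails with probability at most $\zeta\delta$.
\end{lemma}

\begin{proof}
Let $(x^\star,r^\star)$ attain $r^\star(q)$, and put $z^\star=(r/r^\star)x^\star$. Since $1-r/r^\star\ge\zeta$, Assumptions~\ref{as:qc} and~\ref{as:fb} show that every mode within $\zeta\rho$ of $z^\star$ is a target. We use the $2d$ targets $z^\star\pm\zeta\rho e_j$, where $e_1,\dots,e_d$ is the standard basis.

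Let $p_i=\mathcal N(\bar z_i,\Sigma_i)$ be the density after $i$ iterations, kept constant after a return. Let $D_i$ be the maximum of $(z-\bar z_i)^\top\Sigma_i^{-1}(z-\bar z_i)$ over our $2d$ targets. Let $\tau$ be the first $i\le N$ with $D_i>dL$, or $N$ if there is none. By Lemma~\ref{lem:drift}, for each of these targets the process
\[
\ind\{\text{no return in the first $i$ iterations}\}\;e^{\kappa i}\,p_0(z)/p_i(z),
\]
stopped at $\tau$, is a non-negative supermartingale starting at $1$. By Markov's inequality, with probability at least $1-\zeta\delta$, all $2d$ processes are at most $2d/(\zeta\delta)$ at time $\tau$.

Suppose that this event holds and that the search fails. Taking logarithms and using $|z|\le1$,
\[
D_\tau+2\kappa\tau\le\log\det\Sigma_\tau^{-1}+1+2\log\frac{2d}{\zeta\delta}.
\]
Averaging over the targets gives $D_\tau\ge(\zeta\rho)^2\tr(\Sigma_\tau^{-1})/d$. By the inequality of arithmetic and geometric means,
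\[
\log\det\Sigma_\tau^{-1}\le d\log\frac{D_\tau}{(\zeta\rho)^2}\le\frac{D_\tau}2+d\log\frac{2d}{(\zeta\rho)^2}.
\]
For $C_0$ large, these two bounds imply $D_\tau/2+2\kappa\tau<dL/2$. Thus $D_\tau<dL$, and so $\tau=N$. But they also imply $\tau<dL/(4\kappa)=d^3L^7\le N$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:climb}]
There are at most $L$ searches, hence at most $LN\le2d^3L^8$ tests. By \eqref{eq:coord}, every tested rate is at least $r(o)\ge r(a_0)-\zeta$. A search at rate $r$ can only return a decision of rate at least $r/(1+e^{1-L})\ge r-\zeta$.

By Lemma~\ref{lem:test}(i), the probability that some decision with $\theta<q-4\epsilon$ is accepted is at most $2d^3L^8e^{-L}\le\delta/2$. By Lemma~\ref{lem:search}, the probability that some search with $r\le r^\star(q)-\zeta$ fails is at most $\lceil\log_2(1/\zeta)\rceil\zeta\delta\le\delta/2$. Outside these two events, $\theta(a)\ge q-4\epsilon$ and $r_+\ge r^\star(q)-\zeta$. At the end $r_+-r_-\le\zeta$ and $r(a)\ge r_--\zeta$, which completes the proof.
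\end{proof}

\section{Proof of Theorem \ref{th:regret}}\label{app:regret}

\begin{proposition}\label{prop:qrs}
If $\theta_1,\dots,\theta_T\in\cC$ is $\epsilon$-steady, then QRS with accuracy $\epsilon$ satisfies
\[
R(T)\le Cd^3L^9/\epsilon^2+8\epsilon T,\qquad\text{where } L=C_0\log\big(32d/(\rho\epsilon^3)\big).
\]
\end{proposition}

\begin{proof}
Set $\theta_t=\theta_T$ for $t>T$, so that all phases are completed. Let $\theta=\inf_t\theta_t$ and $\mu(a)=r(a)\theta(a)$. Let $a^\star$ maximise $\mu$, and put $\mu^\star=\mu(a^\star)$.

\medskip\noindent\underline{The good event.} Let $G$ be the event that, for all $j\le J$ and $q\in\cQ_j$,
\begin{equation}\label{eq:good}
\theta(a_j(q))\ge q-4\epsilon_j,\qquad r(a_j(q))\ge r^\star(q)-\epsilon_j .
\end{equation}
If \eqref{eq:good} holds in phase $j-1$, then $\theta(b_j(q))\ge q+7\epsilon_j-8\epsilon_j=q-\epsilon_j$. So Proposition~\ref{prop:climb} applies to each call of phase $j$. It also applies in phase $0$, which starts from $(0,0)$. There are at most $2/\epsilon$ calls, so $\PP[G^c]\le2\delta/\epsilon\le\epsilon$. We work on $G$ in the next two steps.

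\medskip\noindent\underline{The survivors.} By \eqref{eq:good}, $s_j(q)\le\mu(a_j(q))+4\epsilon_j\le\mu^\star+4\epsilon_j$. Suppose that some $q\in\cQ_j$ satisfies $q\le\theta(a^\star)\le q+\epsilon_j$, as is the case for $j=0$. Then $r^\star(q)\ge r(a^\star)$, and so $s_j(q)\ge\mu^\star-2\epsilon_j$. This $q$ survives, and one of its two successors has the same property in phase $j+1$. By induction, $\max s_j\ge\mu^\star-2\epsilon_j$ in every phase. Every survivor thus has $s_j(q)\ge\mu^\star-8\epsilon_j$, and the final decision has $\mu\ge\mu^\star-6\epsilon$.

\medskip\noindent\underline{The cost of a phase.} Fix $j\ge1$ and list $\cQ_j$ as $q_1>\dots>q_n$. These are multiples of $\epsilon_j$, and $n\le1/\epsilon_j$. Let $q_i'\in\{q_i,q_i-\epsilon_j\}$ be the survivor that produced $q_i$. Put
\[
g_i=r(a_{j-1}(q_i')),\qquad f_i=r(b_j(q_i)),\qquad\text{and } f_i=1\text{ for }i>n .
\]
The previous step gives $q_ig_i\ge\mu^\star-16\epsilon_j$. The sequence $(f_i)$ is non-decreasing. If $i+8\le n$, then $q_i'\ge q_{i+8}+7\epsilon_j$, so $f_{i+8}\ge g_i$. The latter inequality is trivial if $i+8>n$. Consequently
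\begin{equation}\label{eq:tele}
\sum_{i\le n}(g_i-f_i)^+\le\sum_{i\le n}(f_{i+8}-f_i)\le8 .
\end{equation}
A test in the call for $q_i$ uses a rate $r\ge f_i-\epsilon_j$. By Lemma~\ref{lem:test}(ii), the sum of $\mu^\star-r_tX_t$ over its first $k$ slots is at most
\[
k(\mu^\star-rq_i+2\epsilon_j)+\frac{2L}{\epsilon_j}\le\frac{3L}{\epsilon_j^2}\Big((g_i-f_i)^++19\epsilon_j\Big)+\frac{2L}{\epsilon_j}.
\]
By \eqref{eq:tele}, the right-hand side sums over $i$ to at most $83L/\epsilon_j^2$. Each call runs at most $2d^3L^8$ tests. So the sum of $\mu^\star-r_tX_t$ over any initial part of phase $j$ is at most $Cd^3L^9/\epsilon_j^2$. For $j=0$ the same bound follows from the length of the phase.

\medskip\noindent\underline{The regret.} Let $Z_t=r_tX_t$ during the phases, and $Z_t=\mu_t(a_t)$ after them. Which case applies is determined before slot $t$, so $\EE Z_t=\EE\mu_t(a_t)$. On $G$, summing over the phases gives
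\[
\sum_{t\le T}(\mu^\star-Z_t)\le Cd^3L^9/\epsilon^2+6\epsilon T.
\]
On $G^c$ this sum is at most $T$. Since $\max_a\mu_t(a)\le\mu^\star+\epsilon$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:regret}]
Let $\ell=\log(3dT/\rho)$. Take for $\epsilon$ the largest power of two not exceeding $\min\{1,d\ell^3T^{-1/3}\}$. Then $L\le C\ell$. If $d\ell^3T^{-1/3}\le1$, apply Proposition~\ref{prop:qrs}. Otherwise use $R(T)\le T$.
\end{proof}

\section{Proofs for non-stationary environments}\label{app:ns}

\begin{proof}[Proof of Theorem \ref{th:nslower}]
Given $\alpha>0$, let $n=\lceil\alpha/\sigma\rceil$ and divide time into blocks of $2n$ slots. In the $t$-th slot of a block, use the amplitude
\[
\bar\alpha_t=\alpha\min\{t,2n-t\}/n .
\]
It changes by at most $\sigma$ per slot, sums to $\alpha n$, and vanishes at the end of the block. At amplitude zero, our instances do not depend on their hidden parameters. We may therefore draw these parameters independently for each block and obtain a $\sigma$-drifting environment. Within a block, the earlier history acts as internal randomness.

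For (i), use the instances of Appendix~\ref{app:lower}, conditioned on $\Omega$, with $\alpha=\frac18\min\{1,(d^3\sigma)^{1/4}\}$. Then $\alpha\ge\sigma/8$, so $n\le9\alpha/\sigma$. Also $2n\le2+1/(4\sigma)\le e^{d/64}$. By Lemma~\ref{lem:block}, the average regret per slot in each block is at least $c\min\{d^3\sigma/\alpha^3,\alpha\}=c\alpha$.

For (ii), use the instances of Appendix~\ref{app:graph}, with $K=\lceil(M\sigma)^{-1/4}\rceil+1$ and $\alpha=1/(8K)$. Then $2n\le2+1/(4K\sigma)\le MK^3$. By \eqref{eq:needle}, the average regret per slot in each block is at least $\alpha/16\ge c\min\{1,(M\sigma)^{1/4}\}$.

In both cases $R(T)/T\le1$. By the reverse Fatou lemma, the average of $\limsup_TR(T)/T$ over the random environment satisfies the same lower bound. So does its value in some fixed environment.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nsupper}]
Each block between restarts is $\epsilon$-steady and has at least $\epsilon/\sigma$ slots. By Proposition~\ref{prop:qrs}, the loss per slot is at most $Cd^3L^9\sigma/\epsilon^3+8\epsilon$. Let $\ell=\log(3d/(\rho\sigma))$, and take for $\epsilon$ the largest power of two not exceeding $\min\{1,(d^3\ell^9\sigma)^{1/4}\}$. Then $L\le C\ell$. The claim follows if $d^3\ell^9\sigma\le1$. Otherwise it holds because the loss per slot is at most one.
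\end{proof}

\end{document}
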